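# Optimal Error for Quantum Two-Party Differential Privacy with Honest and Malicious Parties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alabi and Khabiboulline showed that two Klauck-honest parties can estimate the Hamming distance of their $n$-bit inputs under pure $\varepsilon$ quantum differential privacy (QDP), with error $2/\sinh\varepsilon+\gamma$ and $2n+O(\log n)$ communication. We improve the accuracy, the communication, and the adversarial model. In their model, we realize every trusted-curator mechanism exactly. This gives the optimal error for all $n,\varepsilon,\delta$, which is below $1/\sinh\varepsilon$. Error arbitrarily close to $1/\varepsilon$ needs only $O(\varepsilon n\log n)$ qubits, and $\Omega(\varepsilon n)$ are necessary.

Against malicious parties, the case they left open, we prove that the optimal $(\varepsilon,\delta)$-QDP error is $\Theta(\min\{\sqrt n,1/\sqrt\delta\})$ for every fixed $\varepsilon$ and all $0\le\delta\le1/3$. The protocol has three messages and gives one party pure privacy. The lower bound allows any number of rounds. Quantum communication therefore improves the order of the error against malicious parties exactly when $n\delta\to\infty$.

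## I. Introduction

A curator who sees two strings $x,y$ can release their Hamming distance $d$ with $\varepsilon$-differential privacy (DP) and expected error $1/\sinh\varepsilon$ by adding geometric noise [2], [3]. Suppose instead that Alice holds $x$, Bob holds $y$, and each must be protected from the other. McGregor et al. [4] proved that classical protocols then incur error $\widetilde\Omega(\sqrt n)$.

Alabi and Khabiboulline [1] recently broke this barrier with quantum messages. Their main theorem gives error below $2/\sinh\varepsilon+\gamma$, for any $\gamma>0$, using $2n+O(\log n)$ qubits and bits. It holds in the *Klauck-honest nonpreemptive* (KHNP) model [5], where a party may keep anything it likes but must send exactly the prescribed messages. The protocol is insecure in their *retention-robust* (RR) model, which allows arbitrary deviations. There they obtain $O(\sqrt n)$ error and ask whether quantum communication can do better. This leaves the following question.

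> *In each of the two models, what is the best accuracy that quantum communication permits?*

We answer it exactly in the KHNP model, and up to a factor depending only on $\varepsilon$ in the RR model.

### A. Contributions

1. Every central mechanism has an exact KHNP realization (Theorem 4). The optimal KHNP error therefore equals the curator's (Corollary 6).
2. For small $\varepsilon$, communication drops from order $n$ to $O(\varepsilon n\log n)$, which is optimal up to the logarithm (Theorem 7).
3. A three-message protocol has error $O(\varepsilon^{-3/2}\delta^{-1/2})$ against malicious parties (Theorem 9).
4. For fixed $\varepsilon$, the better of this protocol and randomized response is optimal for all $n$ and all $\delta\le1/3$ (Theorem 12 and Corollary 13).

### B. Main Results and Implications

| View model | Quantity | Bound in [1] | This paper |
|---|---|---|---|
| KHNP, pure | error | $<2/\sinh\varepsilon+\gamma$ | curator's optimum, $<1/\sinh\varepsilon$ |
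| KHNP, approximate | error | two calibrated noise shares, plus $\gamma$ | curator's optimum |
| KHNP, pure | communication at error $O(1/\varepsilon)$ | $O(n)$ | $O(\varepsilon n\log n)$ and $\Omega(\varepsilon n)$ |
| RR, fixed $\varepsilon$ | error | $O(\sqrt n)$ | $\Theta(\min\{\sqrt n,\delta^{-1/2}\})$ |

**Theorem 1 (Klauck-honest parties; informal version of Corollary 6 and Theorem 7).** *For all $n,\varepsilon,\delta$, a KHNP protocol with $2n+O(\log n)$ communication has exactly the error of the best trusted curator. For fixed $\eta>0$ and $1/n\le\varepsilon\le1$, pure privacy with error $(1+\eta)/\varepsilon$ needs only $O(\varepsilon n\log n)$ qubits.*

Under the hypotheses of [1], and with the same communication bound, this halves the guaranteed error and removes $\gamma$. No further gain in accuracy is possible.

**Theorem 2 (Malicious parties; informal version of Corollary 13).** *Fix $\varepsilon>0$. For all $n$ and $0\le\delta\le1/3$, the optimal RR error is $\Theta(\min\{\sqrt n,\delta^{-1/2}\})$, whereas the optimal classical error is $\Theta(\sqrt n)$.*

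For constant privacy parameters with $\delta>0$, the $O(1)$ versus $\Omega(\sqrt n)$ separation thus needs no honesty assumption. For $\delta=O(1/n)$, the separation of [1] cannot be extended to malicious parties.

### C. Main Techniques

*Overlap without a fallback.* The protocol of [1] makes its messages non-orthogonal by adding a branch on which the computation fails. It suffices that the overlaps form a connected graph. We encode a vertex of the hypercube by the superposition of its incident edges, and every branch then yields the answer. The noise comes from a measurement, so one noise variable protects both parties.

*Weak phases on noisy probes.* Against a malicious Alice, Bob only applies phases of size $\varphi\approx\sqrt{\varepsilon\delta}$ to the qutrits he receives. Alice sends nearly input-independent mixed states and keeps their purifications. She uses the purifications to transfer a phase $e^{\mathrm i\theta x_iy_i}$ to a private pointer. The transfer is exact, so no error accumulates over the $n$ coordinates.

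*Two opposite orderings.* For the lower bound, we write the mean squared error as a squared Hilbert–Schmidt norm. We orthogonalize Alice's coordinates in increasing order and Bob's in decreasing order. This isolates $n$ orthogonal terms, and privacy keeps each of them large.

### D. Comparison to Previous Lower Bounds

The bounds of [4] condition on a transcript, which a quantum protocol need not have. We replace the transcript factorization $a_x(t)b_y(t)$ by the matrix factorization $\operatorname{Tr}(A_xB_y)$ of Gutoski and Watrous [7]. Privacy against *all* strategies becomes an operator inequality between neighboring factors. KHNP privacy implies no such inequality, which is why Theorems 1 and 2 are compatible.

### E. Organization of the Paper

Section II reviews earlier work and Section III fixes the models. Section IV treats Klauck-honest parties. Sections V and VI give the protocol and the lower bound for malicious parties. Section VII discusses the remaining gaps and Section VIII concludes.

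## II. Related Work

### A. Differential privacy in two-party computation

McGregor et al. [4] proved classical error bounds of $\Omega(\sqrt n)$ for small constant $\varepsilon$ and $\delta=0$, and $\Omega(\sqrt n/\log n)$ for $\delta=o(1/n)$. Haitner et al. [6] removed the logarithm for $\delta\le1/n^2$. Our comparison needs larger $\delta$, so we derive the classical bound alongside the quantum one. Anti-concentration of an inner product also underlies [4] and the Gap-Hamming lower bound [16]. Optimality of geometric noise for a curator is due to Ghosh, Roughgarden, and Sundararajan [3].

### B. Quantum privacy models

The closest work is [1], whose definitions we use. Claim 5 is a small extension of its equal-Gram principle, which descends from Klauck [5]. Our random signs and shifts are forms of the quantum one-time pad [17]. Theorem 7 builds on distributed Grover iterations [8] and amplitude estimation [9]. Mukherjee, Asghar, and Brennen [10] made amplitude estimation private, for a single database, by perturbing the phase.

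Accumulating a sum in a phase is standard. It appears in masked scalar-product protocols [11] and in private sensor networks [12]. Angrisani, Doosti, and Kashefi [13] observed that large overlap gives approximate privacy, and Aaronson and Rothblum [18] studied the privacy of noisy measurements.

## III. Models and QDP Preliminaries

We take $x,y\in\{\pm1\}^n$, so that $\langle x,y\rangle=n-2d$. The string $x^{(i)}$ is $x$ with coordinate $i$ flipped. On $\mathbb Z_m$ and on $\mathbb R/2\pi\mathbb Z$, the symbol $|\cdot|$ denotes circular distance from $0$.

A protocol has finitely many finite-dimensional messages, a finite output set, and no setup. As in [1], local operations are exact and their cost is not counted. Honest parties must output the same estimate $\widehat d$. The *error* is $\max_{x,y}\mathbb E|\widehat d-d|$ in an honest execution.

**Definition 1 (QDP).** Bob's views $\rho_{x,y}$ are $(\varepsilon,\delta)$-QDP for Alice's input if
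$$\operatorname{Tr}(E\rho_{x^{(i)},y})\le e^\varepsilon\operatorname{Tr}(E\rho_{x,y})+\delta$$
for all $x,y,i$ and $0\preceq E\preceq I$. Privacy for Bob's input is symmetric. *Pure* means $\delta=0$.

A *central $(\varepsilon,\delta)$-DP mechanism* is a family of distributions $P(\cdot\mid x,y)$ satisfying both conditions. The conditions are preserved by channels that do not depend on the protected input.

**Definition 2 (KHNP [1], [5]).** A KHNP strategy completes the protocol. For each value of its classical input and private random tape, and each sequence of pure messages it could have received, its next message has exactly the prescribed density operator. It is otherwise unrestricted. A protocol is KHNP-QDP if the terminal state of every such strategy, run against the honest other party, satisfies Definition 1.

**Definition 3 (RR [1]).** A protocol is RR-QDP if the same holds for every finite-dimensional interactive strategy. The strategy may alter messages, abort, and hold side information independent of the honest party's input and coins.

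We use the sine window from optimal phase estimation [14].

**Lemma 3 (Sine window).** *Let $T\ge2$, let $w_t=\sqrt{2/T}\sin(\pi t/T)$ for $0\le t\le T$, and put $f(\theta)=|\sum_tw_te^{\mathrm it\theta}|^2$. The density $f/2\pi$ on the circle, and the mass function $f/m$ on $(2\pi/m)\mathbb Z_m$ for $m>T+1$, are symmetric probability laws with $\mathbb E|\theta|\le5/T$.*

*Proof.* Symmetry holds because the $w_t$ are real. In both cases, Parseval's identity gives total mass $\sum_tw_t^2=1$ and
$$\mathbb E|1-e^{\mathrm i\theta}|^2=\sum_t(w_{t+1}-w_t)^2=2-2\cos(\pi/T)\le\pi^2/T^2 .$$
Now use $|\theta|\le\frac\pi2|1-e^{\mathrm i\theta}|$ and Cauchy–Schwarz. ∎

## IV. Optimal KHNP Realizations

### A. Edge-encoded round trip

Let $P(z\mid x,y)$ be a mechanism with outputs in $\mathbb Z_m$. Each edge $e$ of the cube $\{\pm1\}^{n+1}$ has an even endpoint $e_0$ and an odd endpoint $e_1$, where parity counts the $-1$ entries. For a vertex $v=(x_0,x)$, write $P(z\mid v,y)=P(z\mid x,y)$.

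1. Alice samples a uniform sign $x_0$. She sets $v=(x_0,x)$, lets $c$ be its parity, and sends
$$|\psi_v\rangle=\frac1{\sqrt{n+1}}\sum_{e\ni v}|e\rangle .$$
2. Bob samples independent uniform pads $b_0,b_1\in\mathbb Z_m$ and independent uniform signs $s(e,z_0,z_1)$. He applies the following isometry and returns all registers:
$$|e\rangle\mapsto\sum_{z_0,z_1}s(e,z_0,z_1)\sqrt{P(z_0\mid e_0,y)P(z_1\mid e_1,y)}\;|e,\,z_0+b_0,\,z_1+b_1\rangle .$$
3. Alice measures, obtains $(e,r_0,r_1)$, and sends $(c,r_c)$.
4. Bob sends $b_c$. Both output $z=r_c-b_c$.

### B. Privacy and optimality

**Theorem 4 (Exact realization).** *If $P$ is a central $(\varepsilon,\delta)$-DP mechanism, this protocol is $(\varepsilon,\delta)$-KHNP-QDP. Its common output has law exactly $P(\cdot\mid x,y)$, and it communicates $2n+O(\log(2nm))$ qubits and bits.*

*Proof.* Every edge in $|\psi_v\rangle$ has $e_c=v$. So, conditional on both tapes, $z$ has law $P(\cdot\mid x,y)$. The cube has $(n+1)2^n$ edges, which gives the communication bound.

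Consider an observing Bob, and fix $y$ and his tape. Adjacent vertices satisfy $\langle\psi_v|\psi_{v'}\rangle=1/(n+1)$, and the cube is connected. By Claim 5 below, what he retains in step 2 is independent of $v$ and uncorrelated with the returned message. He then receives $(c,z+b_c)$, where $c$ is uniform and independent of $z$. His view is thus obtained from $z$ by a channel independent of $x$.

Consider an observing Alice, and fix $x$ and $x_0$. Her first message is pure, hence uncorrelated with her memory. Her second message contains the prescribed bit $c$ with certainty, so Bob's last message is $b_c$. Her view is therefore a fixed channel applied to $b_c$ and the returned state.

Averaging over the signs makes the returned state diagonal. Averaging over $b_{1-c}$ makes $r_{1-c}$ uniform and independent of the rest. What remains is a uniform edge at $v$ and an independent pair $(z+b_c,b_c)$ with $z\sim P(\cdot\mid x,y)$. Her view is thus obtained from one sample of $P$ by a channel independent of $y$. ∎

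**Claim 5 (Connected rigidity).** *Let $U$ be an isometry. Let $u_j$ be unit vectors such that the graph joining $j$ and $k$ when $\langle u_j|u_k\rangle\ne0$ is connected. Suppose a channel outputs a message and a memory, and on input $u_j$ its message is the pure state $Uu_j$. Then the memory is uncorrelated with the message and independent of $j$.*

*Proof.* By purity, a Stinespring isometry maps $u_j$ to $Uu_j\otimes\xi_j$ for unit vectors $\xi_j$. Hence $\langle u_j|u_k\rangle=\langle u_j|u_k\rangle\langle\xi_j|\xi_k\rangle$. So $\xi_j=\xi_k$ along every edge of the graph. ∎

**Corollary 6 (The curator's optimum).** *For all $n\ge1$, $\varepsilon>0$, and $\delta\ge0$, the optimal $(\varepsilon,\delta)$-KHNP error equals the optimal central error. It is attained with $2n+O(\log 2n)$ communication. For $\delta=0$, it is less than $1/\sinh\varepsilon$ and at least $1/\sinh\varepsilon-O_\varepsilon(1/n)$.*

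*Proof.* The common output of a private protocol belongs to both views, so it is a central mechanism. Conversely, clipping to $[0,n]$ and unbiased rounding to adjacent integers do not increase the error. By compactness there is an optimal central mechanism with $n+1$ outputs, and Theorem 4 realizes it.

Integer noise with mass proportional to $e^{-\varepsilon|g|}$ gives pure $\varepsilon$-DP and error $1/\sinh\varepsilon$. Clipping strictly reduces this error.

For the lower bound (compare [3]), take a path of adjacent inputs with $d=0,\dots,n$, and assume outputs lie in $\{0,\dots,n\}$. Put $a_k=\Pr_k[\widehat d>k]$ and $b_k=\Pr_{k+1}[\widehat d\le k]$. Privacy gives $1-b_k\le e^\varepsilon a_k$ and $1-a_k\le e^\varepsilon b_k$, so $a_k+b_k\ge2/(1+e^\varepsilon)$. Hence
$$\begin{aligned}\sum_{d=0}^n\mathbb E_d|\widehat d-d|&=\sum_{k=0}^{n-1}\Big(\sum_{d\le k}\Pr\nolimits_d[\widehat d>k]+\sum_{d>k}\Pr\nolimits_d[\widehat d\le k]\Big)\\&\ge\sum_{k=0}^{n-1}(a_k+b_k)\sum_{j=0}^{\min\{k,\,n-1-k\}}e^{-\varepsilon j}\;\ge\;\frac n{\sinh\varepsilon}-O_\varepsilon(1).\end{aligned}$$
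Divide by $n+1$. ∎

### C. A variation with sublinear communication

**Theorem 7.** *Let $0<\eta\le1$ and $1/n\le\varepsilon\le1$. There is a pure $\varepsilon$-KHNP-QDP protocol with error $(1+O(\eta))/\varepsilon$ and communication $O_\eta(\varepsilon n\log2n)$. Conversely, every protocol with error at most $E$, where $E\ge1$, communicates $\Omega(n/E)-O(1)$ qubits.*

*Proof.* If $\varepsilon>\eta/10$, use Corollary 6. Otherwise set
$$N=2n\lceil50/\eta\rceil,\qquad T=\lceil\varepsilon N/\eta\rceil,\qquad\Lambda=2(1+\eta)/N,\qquad b=\Lambda/\varepsilon .$$
Then $2\le T<N$ and $(T+\frac12)\Lambda<\frac12$.

Pad the inputs with $N/2$ public disagreeing positions and $N/2-n$ public agreeing positions. Let $u\in\mathbb C^N$ be the uniform unit vector, and put $G=(2uu^\dagger-I)\operatorname{diag}(y)\operatorname{diag}(x)$. This is a Grover iterate:
$$G^ju=\cos\big((j+\tfrac12)\omega\big)u_++\sin\big((j+\tfrac12)\omega\big)u_-,\qquad\omega=\omega(d)=\frac\pi2+\arcsin\frac{2d}N. \tag{1}$$
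Here $u_+$ and $u_-$ are the uniform unit vectors on the agreeing and disagreeing positions. The vector $u$ has weight $1/2$ on each eigenvalue $e^{\pm\mathrm i\omega}$. On $[0,n]$ we have $2/N\le\omega'\le\Lambda$.

Let $g$ be the circular convolution of the density in Lemma 3 with the wrapped Laplace density of scale $b$. It is a positive trigonometric polynomial of degree at most $T$, and
$$g(\theta+\Delta)\le e^{|\Delta|/b}g(\theta),\qquad\int|\theta|\,g(\theta)\,d\theta\le b+5/T. \tag{2}$$
By the Fejér–Riesz theorem, $2\pi g(\theta)=|\sum_{t=0}^Ta_te^{\mathrm it\theta}|^2$ for some coefficients $a_t$. Integrating gives $\sum_t|a_t|^2=1$.

*Protocol.* Alice prepares $\sum_ta_t|t\rangle\otimes u$ in an $N$-dimensional clock register and an index register. Rounds $s=1,\dots,T$ proceed as follows.

- Alice applies $\operatorname{diag}(x)$ controlled on $t\ge s$, and sends both registers.
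- Bob applies $(2uu^\dagger-I)\operatorname{diag}(y)$ controlled on $t\ge s$, and returns them.

Before his last return, Bob Fourier transforms the clock. He also applies independent random signs to all basis states and a random cyclic shift to the index. Alice measures the clock and announces the resulting angle $\vartheta\in(2\pi/N)\mathbb Z_N$. The total communication is $O(T\log N)$, as claimed. For every value of Bob's tape,
$$\Pr[\vartheta]=\frac\pi N\big(g(\omega-\vartheta)+g(-\omega-\vartheta)\big). \tag{3}$$
Both parties project $|\vartheta|$ onto $[\omega(0),\omega(n)]$ and apply $\omega^{-1}$ to obtain $\widehat d$.

*Accuracy.* For either sign, $|\widehat d-d|\le\frac N2|{\pm\omega}-\vartheta|$. Compare each grid sum in (3) with the integral over cells of length $h=2\pi/N$. By (2), the error is at most
$$\tfrac N2\,e^{h/b}\,(b+5/T+h)\le e^{\pi\varepsilon}\Big(\frac{1+\eta}\varepsilon+\frac{5\eta}{2\varepsilon}+\pi\Big)=\frac{1+O(\eta)}\varepsilon .$$

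*Privacy.* Flipping an input bit changes $\omega$ by at most $\Lambda$. So by (2) and (3), $\vartheta$ is pure $\varepsilon$-DP.

Every quantum message before the last return has the form $\sum_ta_t|t\rangle\otimes v_t$. Each $v_t$ is $G^ju$ or $\operatorname{diag}(x)G^ju$, for an input-independent $j\le T$. Both $u_+$ and $u_-$ have support size at least $49$. A bit flip therefore has three effects:

- It moves each of $u_+$ and $u_-$ by at most $1/7$.
- It changes the angle in (1) by less than $1/2$.
- Through $\operatorname{diag}(x)$, it may negate one entry of modulus at most $1/7$.

The message moves by at most $2/7+1/2+2/7<\sqrt2$. Messages for adjacent inputs are thus non-orthogonal.

Fix the observer's input and tape. Alice's first message is pure, and each later quantum message is a prescribed unitary applied to the preceding one. By Claim 5 and induction over turns, the observer's memory remains independent of the other input and uncorrelated with the message. After these turns, Bob receives only $\vartheta$. Alice receives the last return, which on averaging over Bob's tape is the classical value $\vartheta$ with an independent uniform index. Both views are postprocessings of (3).

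*Lower bound.* Repeat each coordinate of two strings of length $\lfloor n/\lceil7E\rceil\rfloor$ exactly $\lceil7E\rceil$ times, and pad with agreeing positions. By Markov's inequality, rounding the estimate recovers their exact distance with probability at least $5/7$. Read the strings as bits. If Alice also sends her Hamming weight modulo $4$, Bob obtains their inner product modulo $2$. Computing that function with success probability $2/3$ takes a number of qubits linear in the length [15]. ∎

## V. A Retention-Robust Realization

Let $0<\varepsilon\le1$ and $0<\delta<1$, and put $\varphi=\sqrt{\varepsilon\delta/8}<1/2$. Qutrits have basis $|r\rangle$ with $r\in\{-1,0,1\}$, added modulo $3$.

### A. Exact phase transfer

**Lemma 8.** *For real $|u|\le\varphi/8$, there are a positive distribution $p_u$ on $\{-1,0,1\}$ and a real orthogonal matrix $W_u$ with the following properties.*

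1. *There are unit vectors $\chi_{1},\chi_{-1}$, independent of $u$, such that for $y=\pm1$,*
$$W_u\sum_r\sqrt{p_u(r)}\,e^{\mathrm i\varphi yr}|r\rangle=e^{\mathrm iuy}\chi_y .$$
2. *Let $D_u=\operatorname{diag}(\sqrt{p_u(r)})$. For an absolute constant $c_M\ge1$,*
$$M(u):=W_{-u}D_{-u}D_u^{-1}W_u^{\mathsf T}=I+\sum_{k\ge1}M_ku^k,\qquad\|M_k\|\le c_M(8/\varphi)^k .$$

*Proof.* Put $\sigma=\cot\varphi\,\sin u$, and define
$$p_u(0)=\tfrac12-\sigma^2,\qquad p_u(\pm1)=\tfrac14+\tfrac12(\sigma^2\pm\sigma\cos u).$$
These numbers sum to $1$. For *complex* $|u|\le\varphi/8$ we have $|\sigma|\le0.13$ and $|\cos u|\le1.01$, so
$$|p_u(r)-p_0(r)|<1/8. \tag{4}$$
In particular, $p_u$ is positive for real $u$. Moreover,
$$\sum_rp_u(r)e^{2\mathrm i\varphi r}=\cos^2\varphi-2\sigma^2\sin^2\varphi+\mathrm i\sigma\cos u\sin2\varphi=e^{2\mathrm iu}\cos^2\varphi. \tag{5}$$

Set $\alpha=\sqrt{(1+\cos^2\varphi)/2}$ and $\beta=(\sin\varphi)/\sqrt2$. Define
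$$a_u(r)=\sqrt{p_u(r)}\,\frac{\cos(\varphi r-u)}\alpha,\qquad b_u(r)=\sqrt{p_u(r)}\,\frac{\sin(\varphi r-u)}\beta .$$
For real $u$, equation (5) says that
$$\sum_rp_u(r)\cos2(\varphi r-u)=\cos^2\varphi,\qquad\sum_rp_u(r)\sin2(\varphi r-u)=0 .$$
Hence $a_u$ and $b_u$ are orthonormal. Let $W_u$ have rows $a_u$, $b_u$, and the cross product $a_u\times b_u$. The vector to which $W_u$ is applied in part 1 equals $e^{\mathrm iuy}(\alpha a_u+\mathrm iy\beta b_u)$. Part 1 follows with $\chi_y=(\alpha,\mathrm iy\beta,0)^{\mathsf T}$.

By (4), the principal roots $p_u(r)^{\pm1/2}$ are holomorphic near the disk $|u|\le\varphi/8$ and bounded on it by an absolute constant. The same holds for $\cos(\varphi r-u)/\alpha$ and $\sin(\varphi r-u)/\beta$, because $|\varphi r-u|\le9\varphi/8$, $\alpha\ge1/2$, and $\beta\ge\varphi/2$. So $M$ is holomorphic there, with norm at most an absolute constant $c_M$. Since $M(0)=I$, Cauchy's estimates give part 2. ∎

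### B. The protocol

Fix a smooth real $2\pi$-periodic function $h$ with $h(s)=s$ on $[-1,1]$. Its Fourier coefficients define an absolute constant $c_h=\sum_k|\widehat h(k)|(1+|k|)^2\ge1$. Set
$$L=\left\lceil\frac{32c_Mc_h}{\varepsilon\varphi}\right\rceil,\qquad T=n+1,\qquad m=7LT .$$
Alice keeps a *pointer* with basis $|j\rangle$, $j\in\mathbb Z_m$, and shift $V|j\rangle=|j+1\rangle$. For $0\le t\le T$, let
$$\theta_t=2\pi t/m,\qquad|\theta_t\rangle=m^{-1/2}\sum_je^{-\mathrm i\theta_tj}|j\rangle .$$
Then $V|\theta_t\rangle=e^{\mathrm i\theta_t}|\theta_t\rangle$ and $0\le\theta_t\le1/L\le\varphi/8$. Let $q$ be the distribution on $\mathbb Z_m$ with $q(g)\propto(1+|g|/L)^{-4}$.

1. Alice prepares the pointer in $|w\rangle=\sum_tw_t|\theta_t\rangle$, with $w_t$ from Lemma 3. Controlled on $t$, she prepares for each $i$ two qutrits in the state
$$\sum_r\sqrt{p_{\theta_tx_i}(r)}\;|r\rangle_{K_i}|r\rangle_{R_i}.$$
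She sends $R_1,\dots,R_n$.
2. Bob applies $|r\rangle\mapsto e^{\mathrm i\varphi y_ir}|r\rangle$ to each $R_i$ and returns them.
3. For each $i$, Alice subtracts $K_i$ from $R_i$. She then applies $W_{\theta_tx_i}$ to $K_i$, controlled on $t$.
4. Alice measures the pointer in the basis $|j\rangle$ and adds independent noise $\nu\sim q$, obtaining $Z$. She sends the least $\widehat d\in\{0,\dots,n\}$ minimizing the circular distance $|Z-(n-2\widehat d)|$. Both output $\widehat d$.

### C. Privacy and accuracy

**Theorem 9 (Malicious parties).** *The protocol has three messages, communicates $2n$ qutrits and $\lceil\log_2(n+1)\rceil$ bits, and has error $O(\varepsilon^{-3/2}\delta^{-1/2})$. In the RR model, it is pure $\varepsilon$-QDP for Alice's input and $(\varepsilon,\delta)$-QDP for Bob's input.*

*Proof. Accuracy.* By Lemma 8(1), the honest state after step 3 is
$$\sum_tw_te^{\mathrm i\theta_t\langle x,y\rangle}|\theta_t\rangle\otimes\bigotimes_i\big(\chi_{y_i}\otimes|0\rangle\big).$$
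The pointer is thus exactly $V^{\langle x,y\rangle}|w\rangle$. Hence $Z=n-2d+J+\nu$ in $\mathbb Z_m$, where Lemma 3 gives $\mathbb E|J|\le\frac m{2\pi}\cdot\frac5T\le7L$.

The normalizing constant of $q$ is at least $L/8$, from the terms with $|g|\le L$. Also
$$\sum_g|g|(1+|g|/L)^{-4}\le2L\sum_{g\ge1}(1+g/L)^{-3}\le L^2 .$$
So $\mathbb E|\nu|\le8L$.

Since $m>4n$, the circular distance between $n-2d$ and $n-2\widehat d$ is $2|\widehat d-d|$. By the choice of $\widehat d$, it is at most $2|J+\nu|$. The error is therefore at most $15L=O(\varepsilon^{-3/2}\delta^{-1/2})$.

*Bob's input.* Purify a malicious Alice. The joint state just before Bob acts is independent of $y$. Just after he acts, the states $\xi,\xi'$ for $y$ and $y^{(i)}$ differ by a unitary with eigenvalues $1$ and $e^{\pm2\mathrm i\varphi}$. Thus
$$s^2:=1-|\langle\xi|\xi'\rangle|^2\le\sin^22\varphi\le\varepsilon\delta/2 .$$
On a plane containing both vectors, $|\xi\rangle\langle\xi|-e^\varepsilon|\xi'\rangle\langle\xi'|$ has trace $1-e^\varepsilon$ and determinant $-e^\varepsilon s^2$. Its nonnegative eigenvalue $\lambda$ therefore satisfies $\lambda(\lambda+e^\varepsilon-1)=e^\varepsilon s^2$. It follows that
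$$\lambda\le\frac{s^2}{1-e^{-\varepsilon}}\le\frac{2s^2}\varepsilon\le\delta .$$
This is Definition 1 for $\xi$ and $\xi'$. Everything Alice does afterward is postprocessing.

*Alice's input.* Purify a malicious Bob, so that his step 2 is an isometry. An abort can be simulated by returning dummy qutrits and ignoring the final message. We may give him $Z$ in place of $\widehat d$.

Start with the unnormalized vector $\bigotimes_i\sum_r|r\rangle_{K_i}|r\rangle_{R_i}$ and Bob's initial state. Apply his isometry and then Alice's subtractions, and call the result $\Xi$. It depends on neither $x$ nor $t$. A diagonal operator on $K_i$ commutes with both operations. So the joint state after step 3 is
$$\Psi_x=\sum_tw_t|\theta_t\rangle\otimes\Big(\bigotimes_iW_{\theta_tx_i}D_{\theta_tx_i}\Big)\Xi. \tag{6}$$

Define the pointer operator $\Theta=L^{-1}\sum_k\widehat h(k)V^{kL}$. Since $0\le L\theta_t\le1$, we have $\Theta|\theta_t\rangle=\theta_t|\theta_t\rangle$. By (6) and Lemma 8(2),
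$$\Psi_{x^{(i)}}=\mathcal M\Psi_x,\qquad\mathcal M=I+\sum_{k\ge1}(x_i\Theta)^k\otimes M_k. \tag{7}$$
The operator $\mathcal M$ acts only on the pointer and $K_i$. The estimates below show that its series converges.

The event $Z=z$ has POVM element $Q_z=\sum_jq(z-j)|j\rangle\langle j|$, which is positive definite. Consider the submultiplicative norm $\|X\|_z=\|Q_z^{1/2}XQ_z^{-1/2}\|$. The triangle inequality on $\mathbb Z_m$ gives $q(g\pm kL)/q(g)\le(1+|k|)^4$. Hence $\|V^{kL}\|_z\le(1+|k|)^2$ and $\|\Theta\|_z\le c_h/L$.

By the choice of $L$, the ratio $\rho=8c_h/(\varphi L)$ is at most $\varepsilon/(4c_M)\le1/2$. Therefore
$$\|\mathcal M\|_z\le1+c_M\sum_{k\ge1}\rho^k\le1+\varepsilon/2\le e^{\varepsilon/2}.$$
Equivalently, $\mathcal M^\dagger Q_z\mathcal M\preceq e^\varepsilon Q_z$. For every $E\succeq0$ on Bob's registers, (7) now gives
$$\langle\Psi_{x^{(i)}}|Q_z\otimes E|\Psi_{x^{(i)}}\rangle\le e^\varepsilon\langle\Psi_x|Q_z\otimes E|\Psi_x\rangle .$$
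This holds for every $z$, $x$, and $i$. The joint state of $Z$ and Bob's registers is thus pure $\varepsilon$-QDP. ∎

## VI. A Matching Lower Bound

### A. Matrix anti-concentration

In this section, expectations over $x$ and $y$ are uniform and independent, and $S=\langle x,y\rangle$.

**Lemma 10.** *Let $A_x$ and $B_y^z$ be positive semidefinite matrices of one size, with $z$ in a finite set. Suppose that*
$$A_x\succeq C_{i,x}\succeq0,\qquad\sum_zB_y^z\succeq D_{i,y}\succeq0,$$
*where $C_{i,x}$ does not depend on $x_i$ and $D_{i,y}$ does not depend on $y_i$. Then for all real numbers $\mu_z$,*
$$\mathbb E\sum_z(S-\mu_z)^2\operatorname{Tr}(A_xB_y^z)\ge\sum_{i=1}^n\mathbb E\operatorname{Tr}(C_{i,x}D_{i,y}).$$

*Proof.* Form the block columns
$$F=2^{-n/2}\sum_x|x\rangle\otimes A_x^{1/2},\qquad H=2^{-n/2}\sum_{y,z}|y,z\rangle\otimes(B_y^z)^{1/2}.$$
Let $X_k$ multiply block $x$ by $x_k$. Let $Y_k$ and $Z$ multiply block $(y,z)$ by $y_k$ and $\mu_z$, respectively. The left side of the lemma is the squared Hilbert–Schmidt norm of
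$$\Gamma=\sum_kX_kF\,(Y_kH)^\dagger-F\,(ZH)^\dagger .$$

For $0\le i\le n$, let $P_i$ project onto the sum of the ranges of $F,X_1F,\dots,X_iF$. Let $Q_i$ project onto the sum of the ranges of $Y_iH,\dots,Y_nH$, with $Q_{n+1}=0$. The projector $P_i-P_{i-1}$ annihilates $F$ and every $X_kF$ with $k<i$. The projector $Q_i-Q_{i+1}$ annihilates every $Y_kH$ with $k>i$. So only one term survives:
$$(P_i-P_{i-1})\,\Gamma\,(Q_i-Q_{i+1})=U_iV_i^\dagger,$$
where $U_i=(I-P_{i-1})X_iF$ and $V_i=(I-Q_{i+1})Y_iH$. These are mutually orthogonal blocks of $\Gamma$, so
$$\|\Gamma\|_2^2\ge\sum_i\operatorname{Tr}\big(U_i^\dagger U_i\,V_i^\dagger V_i\big). \tag{8}$$

By the definition of $P_{i-1}$, there are matrices $G_k$ with $P_{i-1}X_iF=FG_0+\sum_{1\le k<i}X_kFG_k$. Put $G(x)=G_0+\sum_{1\le k<i}x_kG_k$, which does not depend on $x_i$. Then
$$\begin{aligned}U_i^\dagger U_i&=\mathbb E\,(x_iI-G(x))^\dagger A_x\,(x_iI-G(x))\\&\succeq\mathbb E\,(x_iI-G(x))^\dagger C_{i,x}\,(x_iI-G(x))\\&=\mathbb E\big[C_{i,x}+G(x)^\dagger C_{i,x}G(x)\big]\;\succeq\;\mathbb E\,C_{i,x}.\end{aligned}$$
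The cross terms vanish on averaging over $x_i$. In the same way, $V_i^\dagger V_i\succeq\mathbb E\,D_{i,y}$. The trace of a product of two positive semidefinite matrices is monotone in each factor, so (8) proves the lemma. ∎

### B. Privacy as an operator inequality

We use the following facts from Gutoski and Watrous [7, Section 3, Theorems 5 and 9, and Corollary 8]. For fixed message spaces, Alice's and Bob's strategies are represented by compact convex sets $\mathcal A$ and $\mathcal B$ of positive semidefinite matrices. Each set contains a positive multiple of $I$, obtained by always sending maximally mixed states. The following statements hold, also with the parties exchanged.

- **(F1)** Bob's strategies with a final measurement correspond exactly to families $B^z\succeq0$ with $\sum_zB^z\in\mathcal B$.
- **(F2)** Against $A\in\mathcal A$, outcome $z$ has probability $\operatorname{Tr}(AB^z)$. In particular, $\operatorname{Tr}(AB)=1$ for all $B\in\mathcal B$.
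- **(F3)** If $E\succeq0$ and $\operatorname{Tr}(AE)\le1$ for all $A\in\mathcal A$, then $E\preceq B$ for some $B\in\mathcal B$.

Fact (F3) is their Theorem 9 applied to a small multiple of $E$.

Let $A_x$ represent honest Alice. Let $B_y^z$ represent honest Bob with output $z$, and put $B_y=\sum_zB_y^z$.

**Lemma 11.** *In an $(\varepsilon,\delta)$-RR-QDP protocol, there are $R_{x,i}\in\mathcal A$ and $R'_{y,i}\in\mathcal B$ with*
$$A_{x^{(i)}}\preceq e^\varepsilon A_x+\delta R_{x,i},\qquad B_{y^{(i)}}\preceq e^\varepsilon B_y+\delta R'_{y,i}.$$

*Proof.* Suppose $\Delta=A_{x^{(i)}}-e^\varepsilon A_x$ lies outside the closed convex set $\{\delta R-P:R\in\mathcal A,\ P\succeq0\}$. Take a nonzero Hermitian $E$ that strictly separates $\Delta$ from this set. Since $P$ ranges over the whole positive cone, we have $E\succeq0$ and
$$\operatorname{Tr}(E\Delta)>\delta\max_{R\in\mathcal A}\operatorname{Tr}(ER).$$
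The maximum is positive, so we may scale it to $1$. By (F3) and (F1), $E$ is then an outcome of some strategy of Bob. By (F2), $\operatorname{Tr}(E\Delta)>\delta$ contradicts privacy. The second inequality is symmetric. ∎

### C. The error bound

**Theorem 12.** *For each $\varepsilon>0$ there is $c>0$ such that the following hold for all $n\ge1$ and $0\le\delta\le1/3$.*

1. *Every $(\varepsilon,\delta)$-RR-QDP protocol has error at least $c\min\{\sqrt n,\delta^{-1/2}\}$, where $0^{-1/2}=\infty$.*
2. *Every classical protocol whose honest transcript is $(\varepsilon,\delta)$-DP in each input has error at least $c\sqrt n$.*

*Both bounds hold even if only Bob produces an output.*

*Proof.* Set $c_0=e^{-2\varepsilon}/3$, $\kappa^2=24/c_0$, and $c_1=c_0/(3\kappa^2)$. For Bob's estimate $z$, let $\mu_z$ be $n-2z$ clipped to $[-\kappa\sqrt n,\kappa\sqrt n]$. Let $\mathrm{err}$ be the protocol's error, and let $v=\mathbb E(S-\mu_z)^2$ in an honest execution on uniform inputs.

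*From squared error to error.* If $|S|\le\kappa\sqrt n$, then $(S-\mu_z)^2\le2\kappa\sqrt n\cdot2|z-d|$. Otherwise $(S-\mu_z)^2\le4S^2\le4S^4/(\kappa^2n)$. Since $\mathbb ES^4\le3n^2$, we get $v\le4\kappa\sqrt n\,\mathrm{err}+c_0n/2$. Hence
$$v\ge c_0n\quad\Longrightarrow\quad\mathrm{err}\ge\frac{c_0\sqrt n}{8\kappa}. \tag{9}$$

*Quantum protocols with $n\delta\le c_1$.* Put $\tau=n\delta/(1+e^\varepsilon)\le c_1$. Let $R_x\in\mathcal A$ and $R'_y\in\mathcal B$ be the averages over $i$ of the matrices in Lemma 11. That lemma gives
$$A_x+\tau R_x\succeq C_{i,x}:=\frac{A_x+A_{x^{(i)}}}{1+e^\varepsilon},\qquad B_y+\tau R'_y\succeq D_{i,y}:=\frac{B_y+B_{y^{(i)}}}{1+e^\varepsilon}.$$
By (F2), $\operatorname{Tr}(C_{i,x}D_{i,y})=4/(1+e^\varepsilon)^2\ge3c_0$.

Apply Lemma 10 to the matrices $A_x+\tau R_x$ and $B_y^z$, with one extra outcome $B_y^\perp=\tau R'_y$ and $\mu_\perp=0$. This yields
$$3c_0n\le v+\tau\,\mathbb E\sum_{z\ne\perp}(S-\mu_z)^2\operatorname{Tr}(R_xB_y^z)+\tau(1+\tau)\,\mathbb ES^2 .$$
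For each $x$ and $y$, the numbers $\operatorname{Tr}(R_xB_y^z)$ with $z\ne\perp$ form a probability distribution. The last two terms therefore total at most
$$\tau(2+2\kappa^2)n+2\tau n\le3\kappa^2\tau n\le c_0n .$$
So $v\ge c_0n$, and (9) applies.

*Quantum protocols with $n\delta>c_1$.* If $\delta\le c_1$, let $n'=\lfloor c_1/\delta\rfloor\ge c_1/(2\delta)$, and fix all but the first $n'$ coordinates of both inputs to $1$. The preceding case gives error $\Omega_\varepsilon(\sqrt{n'})=\Omega_\varepsilon(\delta^{-1/2})$.

If $\delta>c_1$, a constant bound suffices. Fix $y$, and take adjacent values of $x$ with $d=0$ and $d=1$. Markov's inequality and privacy of the event $z<1/2$ give $1-2\,\mathrm{err}\le2e^\varepsilon\,\mathrm{err}+\delta$. Thus $\mathrm{err}\ge1/(3+3e^\varepsilon)$.

*Classical protocols.* The probability of transcript $t$ and output $z$ factors as $a_x(t)b_y^z(t)$. Put $b_y=\sum_zb_y^z$. View these nonnegative vectors as diagonal matrices, and set
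$$C_{i,x}=\min\{a_x,a_{x^{(i)}}\},\qquad D_{i,y}=\min\{b_y,b_{y^{(i)}}\}.$$
Let $a'=(a_x-e^\varepsilon a_{x^{(i)}})_+$ and $b'=(b_y-e^\varepsilon b_{y^{(i)}})_+$. Entrywise,
$$e^\varepsilon C_{i,x}\ge a_x-a'\ge0,\qquad e^\varepsilon D_{i,y}\ge b_y-b'\ge0 .$$
Privacy gives $\sum_ta'(t)b_y(t)\le\delta$ and $\sum_ta_x(t)b'(t)\le\delta$. Hence $\operatorname{Tr}(C_{i,x}D_{i,y})\ge e^{-2\varepsilon}(1-2\delta)\ge c_0$. Lemma 10 gives $v\ge c_0n$, and (9) finishes the proof. ∎

### D. Advantage

**Corollary 13 (Optimal retention-robust error).** *Fix $\varepsilon>0$. Uniformly over $n\ge1$ and $0\le\delta\le1/3$, the optimal $(\varepsilon,\delta)$-RR-QDP error is*
$$\Theta_\varepsilon\big(\min\{\sqrt n,\delta^{-1/2}\}\big).$$
*This order is attained with at most three messages and $O(n)$ communication. The optimal classical error is $\Theta_\varepsilon(\sqrt n)$.*

*Proof.* The lower bounds are Theorem 12. Theorem 9, run with $\min\{\varepsilon,1\}$, gives error $O_\varepsilon(\delta^{-1/2})$. The classical two-message randomized-response protocol in [1, Appendix] is pure $\varepsilon$-RR-QDP, uses $O(n)$ bits, and has error at most $\sqrt n/(2\sinh\frac\varepsilon2)+1/(2\sinh^2\frac\varepsilon2)$. ∎

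## VII. Discussion

### A. Interpreting the two view models

KHNP privacy costs nothing in accuracy, for any task with finite inputs and outputs. The protocols of Section IV do rely on message preservation, and we make no claim for them against malicious parties.

Against malicious parties, the ratio of classical to quantum error is $\Theta_\varepsilon(\max\{1,\sqrt{n\delta}\})$. An unbounded advantage thus requires $\delta\gg1/n$, which is weaker privacy than is usually requested. Theorem 12 shows that this is unavoidable. Theorem 9 shows that only one of the two parties has to accept it.

### B. Remaining gaps

We have not determined how the RR error depends on $\varepsilon$ as $\varepsilon\to0$. Our upper bound scales as $\varepsilon^{-3/2}$, and Theorem 12 does not match that factor. The two communication bounds in Theorem 7 also differ by a logarithm.

## VIII. Conclusion

Klauck-honest parties can estimate Hamming distance exactly as accurately as a trusted curator, and nearly as accurately with $\widetilde O(\varepsilon n)$ qubits when $\varepsilon$ is small. For malicious parties and fixed $\varepsilon$, the optimal error has order $\min\{\sqrt n,\delta^{-1/2}\}$. This settles the retention-robust question of [1] for both pure and approximate privacy at fixed $\varepsilon$.

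## References

[1] D. Alabi and E. T. Khabiboulline, "Quantum advantage for two-party differential privacy," arXiv:2610.02113, 2026.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[3] A. Ghosh, T. Roughgarden, and M. Sundararajan, "Universally utility-maximizing privacy mechanisms," *STOC*, 2009.

[4] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," *FOCS*, 2010.

[5] H. Klauck, "Quantum and approximate privacy," *Theory of Computing Systems*, 2004; arXiv:quant-ph/0110038.

[6] I. Haitner, N. Mazor, J. Silbak, and E. Tsfadia, "On the complexity of two-party differential privacy," *STOC*, 2022.

[7] G. Gutoski and J. Watrous, "Toward a general theory of quantum games," *STOC*, 2007. Numbering follows arXiv:quant-ph/0611234.

[8] H. Buhrman, R. Cleve, and A. Wigderson, "Quantum vs. classical communication and computation," *STOC*, 1998.

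[9] G. Brassard, P. Høyer, M. Mosca, and A. Tapp, "Quantum amplitude amplification and estimation," *Contemporary Mathematics*, vol. 305, 2002.

[10] A. Mukherjee, H. J. Asghar, and G. K. Brennen, "Answering counting queries with differential privacy on a quantum computer," arXiv:2604.10881, 2026.

[11] W.-J. Liu and Z.-X. Li, "Secure and efficient two-party quantum scalar product protocol with application to privacy-preserving matrix multiplication," arXiv:2309.15856, 2023.

[12] D. J. Spencer, K. Shi, E. T. Khabiboulline, G. Alagic, and A. V. Gorshkov, "Differentially private quantum sensor networks," arXiv:2607.06521, 2026.

[13] A. Angrisani, M. Doosti, and E. Kashefi, "Differential privacy amplification in quantum and quantum-inspired algorithms," arXiv:2203.03604, 2022.

[14] V. Bužek, R. Derka, and S. Massar, "Optimal quantum clocks," *Physical Review Letters*, vol. 82, 1999.

[15] R. Cleve, W. van Dam, M. Nielsen, and A. Tapp, "Quantum entanglement and the communication complexity of the inner product function," *QCQC*, 1998.

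[16] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of Gap-Hamming-Distance," *STOC*, 2011.

[17] A. Ambainis, M. Mosca, A. Tapp, and R. de Wolf, "Private quantum channels," *FOCS*, 2000.

[18] S. Aaronson and G. N. Rothblum, "Gentle measurement of quantum states and differential privacy," *STOC*, 2019.
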